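# A single error bound: strong exponential stability of quadratic cost MPC under small plant-model mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuntz and Rawlings proved that nominal model predictive control (MPC) with positive definite quadratic costs and standard terminal ingredients remains exponentially stabilizing under sufficiently small, time-varying parameter errors, on any given sublevel set of its optimal value function. Their theorem covers input-constrained plants that are continuously differentiable in the state and input and that keep the origin as a steady state for every parameter value. We give a short, self-contained proof under the same assumptions. The cost of the warm start is a squared norm of its predicted trajectory, and one application of the mean value inequality bounds the displacement of that whole trajectory. Recursive feasibility and exponential decay then follow from two triangle inequalities. We also give a short proof of their asymptotic stability theorem for general costs, which requires a scaling condition on the mismatch.

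## 1 Introduction

Model predictive control (MPC) plans with a model and acts on a plant, and the two never agree exactly. Following Kuntz and Rawlings (2024), we distinguish two guarantees for this situation. *Robust stability* means that the state approaches a neighborhood of the origin whose size depends on the mismatch. *Strong stability* means that the state approaches the origin itself, although the mismatch persists.

Nominal MPC need not be robust (Grimm et al., 2004). It is robust when there are no state constraints and the terminal set is a sublevel set of a suitable terminal cost, because the shifted input sequence, or *warm start*, then meets the terminal constraint with a margin (Pannocchia et al., 2011; Allan et al., 2017).

Strong stability can be expected when the mismatch vanishes at the origin, as in the classical theory of vanishing perturbations (Khalil, 2002, Sec. 9.1). For MPC it was studied by Santos and Biegler (1999) and Santos et al. (2008). Kuntz and Rawlings (2024, Thm. 10) established it in the presence of input and terminal constraints, assuming quadratic costs, a fixed steady state, differentiable dynamics, and small mismatch.[^1] Their proof first obtains feasibility and invariance from inherent robustness theory. It then bounds the one-step model error, propagates that error along the horizon with a Lipschitz constant, expands each quadratic cost term, and estimates the cross terms. Schimperna et al. (2025a) treat state constraints and data-driven models with a similar stagewise expansion and a separate feasibility argument. Related results, without a terminal constraint, are given by Schimperna et al. (2025b) and Moldenhauer et al. (2026).

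The square root of the optimal value function is also a known tool. Zanelli et al. (2021) assume that it is Lipschitz continuous, and Liao-McPherson et al. (2020) prove this for input-constrained linear MPC using the triangle inequality. Schiller et al. (2026, Lem. 6 and 10) prove it near the origin for nonlinear MPC with terminal ingredients, and deduce a perturbed contraction there. The theorem of Kuntz and Rawlings, however, concerns arbitrary sublevel sets, on which the terminal constraint may be active.

In this article, we prove that theorem at full strength (Theorem 1). We borrow the warm start, the terminal margin, and the square root from the works above. Our contribution is to regard the whole warm-start trajectory as one differentiable function of the current state and the planned inputs, and to measure it in the norm defined by the cost. Kuntz and Rawlings apply a mean value argument to the one-step dynamics. Applied to this function instead, it gives in one step the only perturbation bound we need, and that bound serves for both feasibility and descent. The inherent robustness theorems, the stagewise error recursion, the cross terms, and all comparison functions drop out. We use no regularity of the optimal value function or the control law, and we invoke no result beyond elementary analysis.

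Sections 2 and 3 state the problem and define strong stability. The complete proof of Theorem 1 consists of Sections 4, 5.1, and 5.2. Section 5.3 treats general costs, Section 6 gives an example, and Section 7 concludes.

[^1]: Result numbers refer to version 2 of their extended technical report.

**Notation.** We write $|x|$ for the Euclidean norm and $|x|_Q:=\sqrt{x^\top Qx}$ for symmetric positive definite $Q$. Sublevel sets are $\operatorname{lev}_\rho V:=\{x : V(x)\le\rho\}$. The classes $\mathcal K$, $\mathcal K_\infty$, and $\mathcal{KL}$ have their usual meanings. A continuous function $\gamma:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ is of class $\mathcal K^2$ if $\gamma(s,\cdot)$ and $\gamma(\cdot,s)$ are of class $\mathcal K$ for every $s>0$.

## 2 Problem statement

The plant and its model are
$$
x^+=f(x,u,\theta),\qquad x^+=\hat f(x,u):=f(x,u,0),
$$
with state $x\in\mathbb R^n$ and input $u\in\mathbb U\subseteq\mathbb R^m$. The parameter error $\theta\in\mathbb R^{n_\theta}$ is unknown and may change at every step.

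### 2.1 Nominal MPC and basic assumptions

Fix a horizon $N\ge1$, nonnegative stage and terminal costs $\ell$ and $V_f$, and a terminal set $\mathbb X_f$. Given $x$ and $\mathbf u=(u_0,\dots,u_{N-1})$, let $x_0:=x$, $x_{k+1}:=\hat f(x_k,u_k)$, and
$$
V_N(x,\mathbf u):=\sum_{k=0}^{N-1}\ell(x_k,u_k)+V_f(x_N).
$$
We call $\mathbf u\in\mathbb U^N$ *admissible* at $x$ if $x_N\in\mathbb X_f$. Let $\mathcal X_N$ be the set of states having an admissible sequence. The optimal value $V_N^0(x)$ is the minimum of $V_N(x,\cdot)$ over admissible sequences, with $V_N^0:=\infty$ outside $\mathcal X_N$.

The following assumptions, and their numbers, are those of Kuntz and Rawlings.

**Assumption 1 (Continuity).** Each of $f$, $\ell$, and $V_f$ is defined and continuous everywhere, and each of $\hat f$, $\ell$, and $V_f$ vanishes at the origin.

**Assumption 2 (Constraints).** $\mathbb U$ is compact, $0\in\mathbb U$, and $\mathbb X_f=\operatorname{lev}_{c_f}V_f$ with $c_f>0$.

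**Assumption 3 (Terminal control law).** Some map $\kappa_f:\mathbb X_f\to\mathbb U$ satisfies
$$
\ell(x,\kappa_f(x))+V_f(\hat f(x,\kappa_f(x)))\le V_f(x)\qquad\text{for all }x\in\mathbb X_f .
$$

**Assumption 4 (Stage cost bound).** For some $\alpha_1\in\mathcal K_\infty$, we have $\ell(x,u)\ge\alpha_1(|(x,u)|)$ on $\mathbb R^n\times\mathbb U$.

**Assumption 5 (Quadratic costs).** $\ell(x,u)=|x|_Q^2+|u|_R^2$ and $V_f(x)=|x|_{P_f}^2$, with $Q$, $R$, and $P_f$ positive definite.

**Assumption 6 (Steady state).** $f(0,0,\theta)=0$ for every $\theta$.

**Assumption 7 (Differentiability).** The Jacobian $\partial_{(x,u)}f$ exists everywhere and is jointly continuous in $(x,u,\theta)$.

Under Assumptions 1 and 2, the admissible sequences at $x\in\mathcal X_N$ form a nonempty compact set, so a minimizer exists. We select any minimizer and call its first element $\kappa_N(x)$. None of our constants depends on the selection.

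## 3 Strong stability

Applying the MPC to the plant gives the closed loop
$$
x^+=f_c(x,\theta):=f(x,\kappa_N(x),\theta),\qquad|\theta|\le\delta. \tag{1}
$$

**Definition 1 (Robust positive invariance).** A set $\mathcal S\subseteq\mathcal X_N$ is *robustly positive invariant* (RPI) for (1) if $f_c(x,\theta)\in\mathcal S$ whenever $x\in\mathcal S$ and $|\theta|\le\delta$.

**Definition 2 (Strong stability).** System (1) is *strongly asymptotically stable* (SAS) in an RPI set $\mathcal S$ if, for some $\beta\in\mathcal{KL}$, every solution with $x(0)\in\mathcal S$ and $\sup_k|\theta(k)|\le\delta$ obeys
$$
|x(k)|\le\beta(|x(0)|,k)\qquad\text{for all }k\ge0 .
$$
It is *strongly exponentially stable* (SES) if one can take $\beta(s,k)=Cs\lambda^k$ with $C>0$ and $\lambda\in(0,1)$.

## 4 The warm start

For an arbitrary vector $z=(x,u_0,\dots,u_N)\in\mathbb R^{n+(N+1)m}$, take one step with the plant and $N$ steps with the model:
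$$
y_0:=f(x,u_0,\theta),\qquad y_k:=\hat f(y_{k-1},u_k),\quad k=1,\dots,N .
$$
Denote the resulting trajectory and its cost by
$$
\Psi(z,\theta):=(y_0,u_1,\dots,y_{N-1},u_N,y_N),\qquad J(z,\theta):=V_N\big(y_0,(u_1,\dots,u_N)\big).
$$
These definitions involve neither the optimizer nor $\kappa_f$.

For $x\in\mathcal X_N$, let $u_0,\dots,u_{N-1}$ be the optimal inputs and $x_0,\dots,x_N$ the corresponding model states. Append $u_N:=\kappa_f(x_N)$ and $x_{N+1}:=\hat f(x_N,u_N)$, and let $z(x):=(x,u_0,\dots,u_N)$.

At $z=z(x)$, we have $y_0=f_c(x,\theta)$, and $(u_1,\dots,u_N)\in\mathbb U^N$ is the warm start. It is admissible at $y_0$ exactly when $y_N\in\mathbb X_f$. Hence
$$
V_f(y_N)\le c_f\quad\Longrightarrow\quad V_N^0(f_c(x,\theta))\le J(z(x),\theta). \tag{2}
$$
If $\theta=0$, then $y_k=x_{k+1}$ for every $k$. We need two standard nominal inequalities (cf. Rawlings et al., 2020, Ch. 2).

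**Proposition 1.** Suppose Assumptions 1–3 hold. Let $\rho>0$ and $b:=\max\{1,\rho/c_f\}$. Every $x\in\operatorname{lev}_\rho V_N^0$ satisfies
$$
\ell(x,u_0)+J(z(x),0)=\sum_{k=0}^{N}\ell(x_k,u_k)+V_f(x_{N+1})\le V_N^0(x), \tag{3}
$$
$$
V_N^0(x)\le b\,V_f(x). \tag{4}
$$

*Proof.* For (3), write Assumption 3 at $x_N$ and add the first $N$ stage costs to both sides. For (4), suppose first that $x\in\mathbb X_f$. Applying $\kappa_f$ for $N$ steps keeps the model in $\mathbb X_f$, and summing Assumption 3 over these steps gives $V_N^0(x)\le V_f(x)$. If $x\notin\mathbb X_f$, then $V_N^0(x)\le\rho\le bc_f<bV_f(x)$. $\square$

## 5 Stability of MPC despite mismatch

### 5.1 Error bound

With quadratic costs, we measure $z$ and $\Psi$ using the block diagonal weights
$$
H:=\operatorname{diag}(Q,R,\dots,R),\qquad W:=\operatorname{diag}(Q,R,\dots,Q,R,P_f).
$$
The point of this choice is that $J(z,\theta)=|\Psi(z,\theta)|_W^2$.

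**Proposition 2.** Suppose Assumptions 1 and 5–7 hold. For all $r,\varepsilon>0$, there is a $\delta>0$ such that
$$
|\Psi(z,\theta)-\Psi(z,0)|_W\le\varepsilon|z|_H\qquad\text{whenever }|z|_H\le r\text{ and }|\theta|\le\delta .
$$

*Proof.* Let $E(z,\theta):=\Psi(z,\theta)-\Psi(z,0)$. By the chain rule, $\partial_zE$ exists and is jointly continuous, and it vanishes at $\theta=0$. By uniform continuity on compact sets, there is a $\delta>0$ such that its operator norm, from $|\cdot|_H$ to $|\cdot|_W$, is at most $\varepsilon$ for $|z|_H\le r$ and $|\theta|\le\delta$. Assumption 6 gives $E(0,\theta)=0$, so the mean value inequality on the segment from $0$ to $z$ yields the claim. $\square$

### 5.2 Quadratic costs

**Theorem 1** (Kuntz and Rawlings, 2024, Thm. 10). Suppose Assumptions 1–3 and 5–7 hold, and let $\rho>0$. There is a $\delta>0$ such that $\mathcal S:=\operatorname{lev}_\rho V_N^0$ is RPI for (1) and system (1) is SES in $\mathcal S$.

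*Proof.* Let $b$ be as in Proposition 1, and choose $c>1$ such that $bV_f(\xi)\le c|\xi|_Q^2$ for all $\xi\in\mathbb R^n$. Set $\lambda_0:=\sqrt{1-1/c}$, fix any $\lambda\in(\lambda_0,1)$, and take $\delta$ from Proposition 2 with
$$
r:=\sqrt\rho,\qquad\varepsilon:=(\lambda-\lambda_0)\min\{1,\sqrt{c_f/\rho}\}.
$$
Let $x\in\mathcal S$ and $|\theta|\le\delta$, and write $z:=z(x)$ and $v:=\sqrt{V_N^0(x)}\le\sqrt\rho$.

*Without mismatch.* We have $v^2\le c|x|_Q^2$ by (4), and $V_f(x_N)\le c|x_N|_Q^2$ because $b\ge1$. Thus (3) and Assumption 3 give, respectively,
$$
|\Psi(z,0)|_W^2\le v^2-|x|_Q^2\le\lambda_0^2v^2,\qquad
|x_{N+1}|_{P_f}^2\le V_f(x_N)-|x_N|_Q^2\le\lambda_0^2c_f .
$$

*With mismatch.* Every term of $|z|_H^2=|x|_Q^2+\sum_{k=0}^N|u_k|_R^2$ occurs in the sum in (3), so $|z|_H\le v$. The last block of $\Psi(z,\theta)-\Psi(z,0)$ is $y_N-x_{N+1}$. Therefore Proposition 2 gives
$$
|y_N-x_{N+1}|_{P_f}\le|\Psi(z,\theta)-\Psi(z,0)|_W\le\varepsilon v .
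$$
By the triangle inequality,
$$
|y_N|_{P_f}\le\lambda_0\sqrt{c_f}+\varepsilon\sqrt\rho\le\lambda\sqrt{c_f},\qquad
|\Psi(z,\theta)|_W\le\lambda_0v+\varepsilon v\le\lambda v .
$$
The first bound says that the warm start is admissible, and the second bounds its cost. By (2),
$$
V_N^0(f_c(x,\theta))\le\lambda^2V_N^0(x). \tag{5}
$$
Hence $\mathcal S$ is RPI. Iterating (5) along any solution starting in $\mathcal S$ gives
$$
|x(k)|_Q^2\le V_N^0(x(k))\le\lambda^{2k}V_N^0(x(0))\le c\lambda^{2k}|x(0)|_Q^2 .
$$
Since $|\cdot|_Q$ and $|\cdot|$ are equivalent norms, this is SES. $\square$

The next three remarks record by-products of the proof. Each keeps the other hypotheses of Theorem 1.

**Remark 1 (Powers of norms).** Assumption 5 may be replaced by $\ell(x,u)=\|x\|_{(1)}^q+\|u\|_{(2)}^q$ and $V_f(x)=\|x\|_{(3)}^q$, for any three norms and any $q\ge1$. Indeed, $J^{1/q}$ is still a norm of $\Psi$, and $(\|x\|_{(1)}^q+\sum_k\|u_k\|_{(2)}^q)^{1/q}$ is a norm of $z$. The proof of Proposition 2 works for any pair of norms. The proof of Theorem 1 then goes through with $q$th powers and roots in place of squares and square roots.

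**Remark 2 (Suboptimal MPC).** Suppose the controller starts from an admissible sequence of cost at most $\rho$, and afterwards returns any admissible sequence that costs no more than the warm start. Suppose also that the cost of each sequence used is at most $V_f(x)$ whenever $x\in\mathbb X_f$, which iterating $\kappa_f$ can always achieve (cf. Allan et al., 2017). Then (2)–(4) hold with the cost of the returned sequence in place of $V_N^0$. So the warm start stays admissible and the same exponential bound holds, with the same $\delta$.

**Remark 3 (Differentiability at one point).** Assumption 7 may be weakened to the existence of matrices $A$ and $B$ with $f(x,u,\theta)=Ax+Bu+o(|(x,u)|)$ as $(x,u,\theta)\to0$. Composing this expansion gives $\Psi(z,\theta)=Lz+o(|z|)$ as $(z,\theta)\to0$, for a fixed matrix $L$. The bound of Proposition 2 therefore holds for small $\theta$ on some ball $|z|_H\le r_0$. On $r_0\le|z|_H\le r$, uniform continuity of $\Psi$ gives $|E(z,\theta)|_W\le\varepsilon r_0\le\varepsilon|z|_H$ for small $\theta$. In particular, the model need not be Lipschitz continuous.

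### 5.3 General costs

The construction of Section 4 also gives the companion theorem for general costs. Its proof, in Appendix A, is independent of Theorem 1.

**Theorem 2** (Kuntz and Rawlings, 2024, Thm. 9). Suppose Assumptions 1–4 and 6 hold. Let $\rho>0$, $V:=V_N^0$, and $\mathcal S:=\operatorname{lev}_\rho V$.

(a) There are $\delta_0>0$, $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$, and $\gamma_V\in\mathcal K^2$ such that, for $x\in\mathcal S$ and $|\theta|\le\delta_0$,
$$
\alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\qquad V(f_c(x,\theta))\le V(x)-\alpha_3(|x|)+\gamma_V(|x|,|\theta|). \tag{6}
$$

(b) If some choice of these data satisfies (6) and the scaling condition
$$
\limsup_{s\to0^+}\frac{\gamma_V(s,\tau)}{\alpha_3(s)}<1\qquad\text{for some }\tau>0, \tag{7}
$$
then there is a $\delta>0$ such that $\mathcal S$ is RPI for (1) and system (1) is SAS in $\mathcal S$.

## 6 Example

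We illustrate the constants on an integrator with uncertain gain, $x^+=x+(1+\theta)u$, a plant also considered by Kuntz and Rawlings. Take $N=1$, $\mathbb U=[-1,1]$, $Q=R=1$, and $P_f=c_f=\rho=2$. Assumption 3 holds with $\kappa_f(x)=-x$, and we may take $c=2$, so $\lambda_0=1/\sqrt2$.

Here $\Psi(z,\theta)-\Psi(z,0)=(\theta u_0,0,\theta u_0)$, whose $W$-norm is at most $\sqrt3\,|\theta|\,|z|_H$. The proof of Theorem 1 therefore certifies SES for every
$$
\delta<(1-1/\sqrt2)/\sqrt3\approx0.169 .
$$
Direct calculation gives $\mathcal S=\{x:x^2\le6/5\}$ and $f_c(x,\theta)=(1-2\theta)x/3$ on $\mathcal S$, so SES holds exactly when $\delta<1$. The certified margin is thus conservative.

## 7 Conclusion

Under the hypotheses of Theorem 1, the nominal shift contracts both the norm of the optimal trajectory and the norm of its endpoint. Small mismatch moves the shifted trajectory by a small fraction of the original norm, so the endpoint stays in the terminal set and the trajectory still contracts. This accounts for feasibility, invariance, and exponential decay together.

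As in the original theorem, $\delta$ depends on $\rho$ and $N$, and state constraints are excluded. We have not addressed margins that are uniform in the horizon, which Moldenhauer et al. (2026) obtain without a terminal constraint.

## Appendix A. Proof of Theorem 2

**Part (a).** Take $\alpha_1$ from Assumption 4, and let
$$
\alpha_3:=\alpha_1,\qquad\alpha_2(s):=s+b\max_{|\xi|\le1}V_f(s\xi).
$$
A maximum of a jointly continuous function over a fixed compact set is continuous, so $\alpha_2\in\mathcal K_\infty$. Assumption 4 and (4) give the first two inequalities in (6). In particular, $|x|\le r:=\alpha_1^{-1}(\rho)$ on $\mathcal S$.

By (3), $\alpha_1(|(x_k,u_k)|)\le\alpha_2(|x|)$ for $k=0,\dots,N$. Hence $|z(x)|\le\mu(|x|)$ on $\mathcal S$, where $\mu:=(N+1)\,\alpha_1^{-1}\circ\alpha_2$. Define
$$
D(z,\theta):=|J(z,\theta)-J(z,0)|+|V_f(y_N(z,\theta))-V_f(y_N(z,0))|,
$$
$$
\gamma_V(s,t):=st+\max_{|z|\le1,\,|\theta|\le1}D(\mu(s)z,t\theta).
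$$
The function $D$ is continuous. It vanishes when $\theta=0$ and, by Assumption 6, when $z=0$. Thus the maximum is continuous in $(s,t)$, nondecreasing in each variable, and zero on both axes. It follows that $\gamma_V\in\mathcal K^2$. By construction, $D(z(x),\theta)\le\gamma_V(|x|,|\theta|)$ for $x\in\mathcal S$.

On $\mathbb X_f$, Assumptions 3 and 4 give $\alpha_1(|\xi|)\le V_f(\xi)\le c_f$, so $\mathbb X_f$ is compact. The continuous function $V_f(\xi)-\alpha_1(|\xi|)$ is less than $c_f$ at every point of $\mathbb X_f$, so its maximum $c'$ there satisfies $c'<c_f$. Choose $\delta_0>0$ with $\gamma_V(r,\delta_0)\le c_f-c'$.

Let $x\in\mathcal S$ and $|\theta|\le\delta_0$. Assumptions 3 and 4 give $V_f(x_{N+1})\le c'$, and therefore
$$
V_f(y_N(z(x),\theta))\le c'+\gamma_V(r,\delta_0)\le c_f .
$$
Now (2) and (3) yield
$$
V(f_c(x,\theta))\le J(z(x),0)+D(z(x),\theta)\le V(x)-\alpha_1(|x|)+\gamma_V(|x|,|\theta|).
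$$

**Part (b).** Again let $r:=\alpha_1^{-1}(\rho)$. By (7), there are $\eta\in(0,1)$ and $s_0>0$ with $\gamma_V(s,\tau)\le\eta\alpha_3(s)$ on $[0,s_0]$. Choose $0<\delta\le\min\{\delta_0,\tau\}$ with $\gamma_V(r,\delta)\le\eta\alpha_3(s_0)$. By monotonicity, $\gamma_V(s,\delta)\le\eta\alpha_3(s)$ on all of $[0,r]$. Thus (6) gives, for $x\in\mathcal S$ and $|\theta|\le\delta$,
$$
V(f_c(x,\theta))\le V(x)-\alpha(V(x)),\qquad\alpha:=(1-\eta)\,\alpha_3\circ\alpha_2^{-1}\in\mathcal K_\infty .
$$
So $\mathcal S$ is RPI and $V$ is nonincreasing along solutions. Summing the first $k$ decrements gives
$$
V(x(k))+k\alpha(V(x(k)))\le\alpha_2(|x(0)|).
$$
Hence $|x(k)|\le\beta(|x(0)|,k)$ with
$$
\beta(\cdot,k):=\alpha_1^{-1}\circ(\mathrm{id}+k\alpha)^{-1}\circ\alpha_2 .
$$
This function is of class $\mathcal K$ for each $k$ and is nonincreasing in $k$. For $k\ge1$, we have $\beta(s,k)\le\alpha_1^{-1}(\alpha^{-1}(\alpha_2(s)/k))$, which tends to zero. Therefore $\beta\in\mathcal{KL}$. $\square$

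**Remark 4.** Part (b) uses only (6) and (7), so it applies to any $V$ with $\operatorname{lev}_\rho V\subseteq\mathcal X_N$. If $\alpha_i(s)=a_is^p$ and $\gamma_V(s,t)=\sigma(t)s^p$, with $a_i,p>0$ and $\sigma\in\mathcal K_\infty$, then (7) holds automatically. In that case $\alpha$ is linear and the decay is exponential. These two observations recover Theorems 7 and 8 of Kuntz and Rawlings (2024).

## References

D. A. Allan, C. N. Bates, M. J. Risbeck, and J. B. Rawlings (2017). On the inherent robustness of optimal and suboptimal nonlinear MPC. *Systems & Control Letters*, 106:68–78.

G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel (2004). Examples when nonlinear model predictive control is nonrobust. *Automatica*, 40:1729–1738.

H. K. Khalil (2002). *Nonlinear Systems*, 3rd ed. Prentice Hall.

S. J. Kuntz and J. B. Rawlings (2024). Beyond inherent robustness: strong stability of MPC despite plant-model mismatch. TWCCC Technical Report 2024-03, arXiv:2411.15452. Journal version: *IEEE Transactions on Automatic Control*, 71(2):780–792, 2026.

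D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra (2020). An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization. arXiv:2009.12294.

R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto (2026). Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality. arXiv:2604.08521.

G. Pannocchia, J. B. Rawlings, and S. J. Wright (2011). Conditions under which suboptimal nonlinear MPC is inherently robust. *Systems & Control Letters*, 60:747–755.

J. B. Rawlings, D. Q. Mayne, and M. M. Diehl (2020). *Model Predictive Control: Theory, Computation, and Design*, 2nd ed. Nob Hill Publishing.

L. O. Santos and L. T. Biegler (1999). A tool to analyze robust stability for model predictive controllers. *Journal of Process Control*, 9:233–246.

L. O. Santos, L. T. Biegler, and J. A. A. M. Castro (2008). A tool to analyze robust stability for constrained nonlinear MPC. *Journal of Process Control*, 18:383–390.

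J. D. Schiller, P. Buschermöhle, and M. A. Müller (2026). A unified framework for the theoretical analysis of output-feedback MPC. arXiv:2612.19720.

I. Schimperna, L. Bold, J. Köhler, K. Worthmann, and L. Magni (2025a). Stability of data-driven Koopman MPC with terminal conditions. arXiv:2511.21248.

I. Schimperna, K. Worthmann, M. Schaller, L. Bold, and L. Magni (2025b). Data-driven model predictive control: asymptotic stability despite approximation errors exemplified in the Koopman framework. arXiv:2505.05951.

A. Zanelli, Q. Tran-Dinh, and M. Diehl (2021). A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control. *Automatica*, 134. arXiv:2004.08578.
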